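# On coupling from the past for Markov random fields with pair interactions and bounded susceptibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact simulation of finite-state Markov random fields with pair interactions and no hard constraints, on a graph with $N$ vertices and edge set $E$. We assume known bounds on the operator norms of the interaction matrix and of the covariance matrix, the latter in every external field, at the given temperature and all higher ones. Given the first bound, the second is equivalent to the Gibbs sampler having relaxation time $O(N)$ in all these models. Under these assumptions we construct a coupling from the past algorithm with expected running time $O((N+|E|)\log^2 N)$ in real arithmetic. On graphs of bounded degree the time is $O(N\log N)$. No monotonicity is needed, and the general bound allows arbitrary degrees. In particular, for $\beta<1/2$ and with high probability over the couplings, the Sherrington–Kirkpatrick spin glass in any external field can be sampled exactly in time nearly linear in the number of its couplings.

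## 1. Introduction

A Markov chain that mixes rapidly supplies approximate samples from its stationary distribution. The **coupling from the past** (CFTP) method of Propp and Wilson [18] supplies exact ones, but it asks for more:

(i) copies of the chain, driven by the same random numbers, must coalesce quickly, and

(ii) we must be able to recognize coalescence without following every copy.

For monotone systems both requirements come almost for free. Häggström and Nelander [10] took up the general case. They met (ii) by recording a set of possible values at each vertex, and they proved ([10, Theorem 7.1]) that $O(N\log N)$ updates suffice when the interactions are weak. For an Ising model with maximum degree $d$, their condition asks for couplings of order $d^{-2}$. They stressed that rapid mixing of the Gibbs sampler does not make CFTP fast, doubted that there is a general rule for designing efficient couplings, and proposed a search for better criteria.

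Much has been done since. The set-valued chains are now known as bounding chains; see Huber [11]. On graphs of subexponential growth, Feng *et al.* [7] and Anand and Jerrum [1] obtained linear expected time from strong spatial mixing. Liu *et al.* [14] recently obtained time $N\,\mathrm{poly}(d)$ on arbitrary graphs, assuming coupling independence and a lower bound on conditional probabilities. In a different direction, Göbel *et al.* [8] showed that rapid mixing alone permits exact sampling in polynomial time. For a Gibbs sampler with relaxation time of order $N$, their method uses order $N^2$ updates or more.

The linear time results all rest on conditions that add up influences in absolute value. Rapid mixing, on the other hand, is now known under conditions on operator norms, which allow influences of opposite signs to cancel [2, 4, 6]. The difference is greatest for spin glasses. In the Sherrington–Kirkpatrick (SK) model, the absolute values of the couplings at a vertex add up to order $\sqrt N$. Nevertheless, the Gibbs sampler mixes in $O(N\log N)$ updates when the inverse temperature $\beta$ is below $1/2$ (Wang [19]). Péron and Budzynski [17] tried bounding chains on this model, and observed slow coalescence together with damage spreading at every temperature they tested. Thus already (i) is a problem. The best earlier bound we know for exact sampling of the SK model is the one from [8], which amounts to order $N^3$ operations.

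In this paper we give a rule for constructing a coupling, and an exact sampler based on it. It applies to every finite-state field with pair interactions and no hard constraints, provided that two matrices are bounded in operator norm by known constants. One is the interaction matrix. The other is the covariance matrix, in all external fields, at the given and all higher temperatures. The expected running time is $O(N\log N)$ for bounded degree, as in [10]. On an arbitrary graph it exceeds the cost of $N\log N$ Gibbs updates by at most a factor $O(\log N)$.

The coupling rests on two ideas. The first is to run the chain on auxiliary Gaussian fields, and to borrow part of their noise to smooth the spins. One step then becomes a Lipschitz function of the current state, so that discrepancies of opposite signs can cancel. This is not yet enough, since the auxiliary potential need not be convex. The second idea is to split the auxiliary field into a bounded number of pieces which move at widely different speeds. We show that two copies started independently in equilibrium then approach each other exponentially fast, at a rate independent of $N$. Finally, a multigamma coupler turns this agreement of two typical copies into coalescence of all copies.

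Section 2 contains the setting, the main theorem and examples. The algorithm is described in Section 3, where the theorem is reduced to two convergence estimates. These are proved in Sections 4 and 5, the latter being the core of the paper. Section 6 verifies the assumptions for the SK model, and Section 7 discusses limitations.

## 2. Markov random fields

Let $G=(V,E)$ be a graph with $N\ge2$ vertices. Let $S$ be a set of $q\geq 2$ unit vectors in $\mathbb R^r$, with $q$ finite. We regard a configuration $x\in S^V$ as a vector in $\mathbb R^n$, where $n=rN$. Let $J$ be a symmetric $n\times n$ matrix whose $r\times r$ block $J_{vw}$ vanishes unless $\{v,w\}\in E$. Let $\mu_v$, $v\in V$, be arbitrary positive functions on $S$. For $s\in[0,1]$ and $h\in\mathbb R^n$, define the probability measure

$$\pi_{s,h}(x)\;\propto\;\exp\Big(\frac s2\langle x,Jx\rangle+\langle h,x\rangle\Big)\prod_{v\in V}\mu_v(x_v).$$

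Our target is $\pi=\pi_{1,0}$. Under $\pi_{0,h}$ the spins are independent.

The choice $S=\{-1,1\}$ gives the Ising model with arbitrary couplings and fields. Taking $S$ to be the standard basis of $\mathbb R^q$ gives every strictly positive $q$-state field with pair interactions, including the Potts model.

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The operator norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the positive semidefinite order.

**Definition 2.1.** *The field has **susceptibility at most $M$** if $\mathrm{Cov}_{\pi_{s,h}}(X)\preceq MI$ for all $s\in[0,1]$ and $h\in\mathbb R^n$.*

The random-scan Gibbs sampler has relaxation time at most $MN$ precisely when

$$\mathrm{Var}\,f(X)\;\le\; M\sum_{v\in V}\mathbb E\,\mathrm{Var}\big(f(X)\mid X(V\setminus\{v\})\big)\quad\text{for all } f. \tag{2.1}$$

If this holds for every $\pi_{s,h}$, then linear functions $f$ show that the susceptibility is at most $M$. For bounded $\|J\|_{\rm op}$ the converse holds with a different constant; see the remark after Lemma 4.1.

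We count real arithmetic operations, comparisons, integer parts, elementary functions, and uniform or normal random numbers at unit cost.

**Theorem 2.2.** *Fix $S$ and $K,M\ge1$. There is a CFTP algorithm, depending on $K$ and $M$, with the following properties. For every field as above with $\|J\|_{\rm op}\le K$ and susceptibility at most $M$, it terminates a.s. and its output has distribution exactly $\pi$. Its expected running time is*

*(a) $O((N+|E|)\log^2N)$ in general;*

*(b) $O((N+|E|)\log N)$ if the absolute values in each row of $J$ sum to at most $K$;*

*(c) $O(N^2\log N)$ per sample after a single preprocessing step of cost $O(N^3)$.*

*The implied constants depend only on $S$, $K$ and $M$.*

If $G$ has maximum degree $d$, the absolute row sums are at most $\sqrt{rd}\,\|J\|_{\rm op}$. After enlarging $K$, part (b) therefore gives $O(N\log N)$ for fixed $d$.

**Example 2.1: The spectral condition.** Let $\chi$ be the largest operator norm of the covariance matrix of a probability measure on $S$. Thus $\chi=1$ for Ising spins and $\chi=1/2$ for Potts spins. Suppose that the extreme eigenvalues of $J$ satisfy

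$$\chi\,(\lambda_{\max}-\lambda_{\min})\le1-\delta$$

for a fixed $\delta>0$. Then Theorem 2.2 applies with $K=1/\chi$ and $M=1/\delta$.

The bound on $\|J\|_{\rm op}$ holds because $J$ has trace zero. For the susceptibility we recall the argument of Bauerschmidt and Bodineau [2]. Let $X\sim\pi_{s,h}$, put $J'=s(J-\lambda_{\min}I)$, and let $Z=J'^{1/2}X+g$ with $g$ standard normal. Given $Z$, the spins are independent, with covariance matrix $C\preceq\chi I$. The negative log-density of $Z$ has Hessian $I-J'^{1/2}CJ'^{1/2}\succeq\delta I$. For a unit vector $u$, the gradient of $\mathbb E[\langle u,X\rangle\mid Z]$ is $J'^{1/2}Cu$. The Brascamp–Lieb inequality now gives $\mathrm{Var}\langle u,X\rangle\le\chi+\chi(1-\delta)/\delta\le1/\delta$.

**Example 2.2: Diluted spin glasses.** Put independent symmetric couplings $\pm\beta$ between Ising spins on a random $d$-regular graph, with $d\geq 3$ fixed. With probability tending to 1, we have $\|J\|_{\rm op}\le(2\sqrt{d-1}+o(1))\beta$; see the discussion of this model in [6]. Example 2.1 then gives exact samples in expected time $O(N\log N)$ for fixed $\beta<1/(4\sqrt{d-1})$. For large $d$ this is far beyond the uniqueness threshold of the $d$-regular tree, which is of order $1/d$.

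**Example 2.3: The SK model.** Here $G$ is complete and $S=\{-1,1\}$. The couplings $J_{vw}$, one for each edge, are independent with distribution $\mathcal N(0,\beta^2/N)$. In Section 6 we deduce the following.

**Corollary 2.3.** *Fix $0\le\beta<1/2$. With probability tending to 1 as $N\to\infty$, the SK couplings are such that, for every external field, the algorithm produces an exact sample in expected time $O(N^2\log^2N)$.*

## 3. The algorithm

The assumptions of Theorem 2.2 are in force throughout Sections 3–5. Put

$$J_\pm=2KI\pm J,\qquad A=J_+^{1/2},\qquad L=3KM .$$

Then $KI\preceq J_\pm\preceq3KI$. Since $|x|^2=N$ for all configurations, replacing $J$ by $J_+$ does not change $\pi_{s,h}$. Moreover,

$$\mathrm{Cov}_{\pi_{s,h}}(AX)\preceq LI\qquad\text{for all } s,h. \tag{3.1}$$

The matrix $A$ is convenient for the description, but will never have to be computed. We use the following constants, none of which depends on $N$:

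$$\kappa=(1+L4^L)^{-2},\qquad C_1=\frac{6L}{\kappa},\qquad C_2=1+12\cdot3^rK,\qquad k=\lceil2C_1\rceil,$$

$$\rho=\frac{e^{-L}}{8C_1},\qquad \epsilon_k=\frac{\kappa\rho^{k-1}}{20C_2^2},\qquad \epsilon_a=\rho^{k-a}\epsilon_k\quad(1\le a\le k). \tag{3.2}$$

### 3.1. Two Gibbs samplers

Let $X\sim\pi$, let $B=A/\sqrt k$, and set

$$Z_a=BX+g_a,\qquad a=1,\dots,k,$$

where the $g_a$ are independent standard normal vectors in $\mathbb R^n$. Write $\nu$ for the distribution of $Z=(Z_1,\dots,Z_k)$, and put $\mathcal F_a=\sigma(Z_1,\dots,Z_a)$. By Bayes' formula,

$$\text{given }\mathcal F_a,\quad X\sim\pi_{1-a/k,\;B(Z_1+\dots+Z_a)}. \tag{3.3}$$

In particular, given $Z=z$, the spins are independent with law $\pi_{0,\theta(z)}$, where $\theta(z)=B\sum_az_a$.

Our first chain lives on $S^V$. It draws $Z$ given $X$, and then a new $X$ given $Z$. Its transition kernel $R$ is reversible with respect to $\pi$.

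**Proposition 3.1.** *There is a $T_0=O(\log N)$, computable from $N$, $K$ and $M$, such that $\frac23\pi(y)\le R^{T_0}(x,y)\le\frac43\pi(y)$ for all $x,y\in S^V$.*

This is proved in Section 4. Let $\lambda_x$ be the distribution obtained by running $R$ for $T_0$ steps from $x$, and then drawing $Z$ given the final configuration. By the proposition,

$$\tfrac23\,\nu\le\lambda_x\le\tfrac43\,\nu\qquad\text{for all }x. \tag{3.4}$$

The second chain lives on $\mathbb R^{kn}$. From $z$, it draws $X\sim\pi_{0,\theta(z)}$ and moves to

$$z_a'=(1-\epsilon_a)z_a+\epsilon_aBX+\sqrt{2\epsilon_a-\epsilon_a^2}\;g_a',\qquad a=1,\dots,k, \tag{3.5}$$

with fresh standard normal vectors $g'_a$. Given $X$, this is an autoregressive step that preserves the standard normal law of $z_a-BX$. Hence $\nu$ is stationary. Piece $a+1$ moves $1/\rho$ times faster than piece $a$.

### 3.2. The $\phi$-function

As in [10], what matters for CFTP is how the transition is written as a function of the state and the random numbers. A spin cannot depend continuously on its field. A spin with Gaussian noise added to it can.

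**Lemma 3.2.** *There are a random element $U$ and a function $Y(\theta,U)\in\mathbb R^n$ such that*

*(i) for each $\theta\in\mathbb R^n$, $Y(\theta,U)$ has the law of $X+2g$, where $X\sim\pi_{0,\theta}$ and $g$ is an independent standard normal vector;*

*(ii) $Y(\cdot,U)$ is Lipschitz with constant $4\cdot3^r$;*

*(iii) $U$ can be generated, and $Y$ evaluated, in time $O(N)$.*

**Proof.** We first write the normal law as a mixture of uniform laws on intervals that are not too short, using the reflection device of Wilson [20]. Draw a standard normal number $t$, and then $u$ uniformly from $(0,e^{-t^2/2})$. If $t<0$, replace $u$ by $1-u$. Given $u$, the number $t$ is uniform on

$$\big[-\sqrt{-2\log(1-u)},\ \sqrt{-2\log u}\,\big].$$

This interval has length at least $\sqrt{2\log2}>1$. Cut it into equal pieces of length between 1 and 2, keep the piece containing $t$, and multiply that piece by 2. We obtain a random interval $\mathcal I$ of length between 2 and 4, and a uniform point of $\mathcal I$ has law $\mathcal N(0,4)$.

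Next, let $t_1,\dots,t_q\in[-1,1]$ and $\ell\in\mathbb R^q$, and consider the mixture of the laws $\mathcal N(t_i,4)$ with weights $p_i\propto e^{\ell_i}$. Let $F_i$ be the distribution function of the uniform law on $t_i+\mathcal I$, and let $F=\sum_ip_iF_i$. We sample the mixture by solving the piecewise linear equation $F(y)=u'$, where $u'$ is a new uniform random number.

Every interval $t_i+\mathcal I$ contains the midpoint of $\mathcal I$. To the left of that point we have $F_i\le4F_i'$, and to the right we have $1-F_i\le4F_i'$, except at endpoints. Therefore

$$\log\frac{F}{1-F}=\log\frac{\sum_ie^{\ell_i}F_i}{\sum_ie^{\ell_i}(1-F_i)}$$

has derivative at least $1/4$ almost everywhere on the interval where $0<F<1$. That interval does not depend on $\ell$. If each $\ell_i$ changes by at most $\delta$, the displayed function changes by at most $2\delta$. Hence $y$ moves by at most $8\delta$.

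Now fix a vertex $v$, and generate the coordinates $y_1,\dots,y_r$ of $Y_v$ in turn, with fresh randomness for each. The required conditional law of $y_j$ given $y_1,\dots,y_{j-1}$ is a mixture of the laws $\mathcal N(\sigma_j,4)$, $\sigma\in S$, with log-weights

$$\log\mu_v(\sigma)+\langle\theta_v,\sigma\rangle+\sum_{i<j}\frac{2y_i\sigma_i-\sigma_i^2}{8}.$$

Suppose that $\theta_v$ moves a distance $\delta$, and let $\delta_j$ be the distance moved by $y_j$. Then $\delta_j\le8\delta+2\sum_{i<j}\delta_i$, so $\sum_j\delta_j\le4(3^r-1)\delta$. Treating the vertices independently proves the lemma. ∎

The added noise is paid for out of the noise in (3.5). Let $\epsilon=(\epsilon_1,\dots,\epsilon_k)^{\sf T}$, and define

$$\Sigma_0=\mathrm{diag}(2\epsilon_a-\epsilon_a^2)-\frac{16K}{k}\epsilon\epsilon^{\sf T}.$$

The Cauchy–Schwarz inequality gives $\epsilon\epsilon^{\sf T}\preceq k\epsilon_k\,\mathrm{diag}(\epsilon_a)$, so $\Sigma_0$ is positive definite by (3.2). Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be a centred Gaussian vector, independent of $U$, with covariance

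$$\Sigma_0\otimes I+\frac4k\,\epsilon\epsilon^{\sf T}\otimes J_- .$$

Our $\phi$-function is

$$[\phi(z,U,\zeta)]_a=(1-\epsilon_a)z_a+\epsilon_aB\,Y(\theta(z),U)+\zeta_a. \tag{3.6}$$

The term $2g$ in Lemma 3.2(i) contributes the covariance $\frac4k\epsilon\epsilon^{\sf T}\otimes J_+$. Since $J_++J_-=4KI$, the total Gaussian noise has covariance $\mathrm{diag}(2\epsilon_a-\epsilon_a^2)\otimes I$. Thus (3.6) has exactly the transition probabilities of (3.5).

Let $\Phi$ be the composition of $T$ independent copies of the random map (3.6). Define a random map $\Psi:\mathbb R^{kn}\to S^V$ as follows. Apply $\Phi$ to $z$, and then draw the spins from $\pi_{0,\theta(\Phi(z))}$ by inverting their distribution functions. For this we fix an ordering of $S$ and use one new uniform random number per vertex, the same for all $z$. If $Z\sim\nu$ is independent of $\Psi$, then $\Psi(Z)\sim\pi$.

**Proposition 3.3.** *There is a $T=O(\log N)$, computable from $N$, $S$, $K$ and $M$, such that $P(\Psi(Z)=\Psi(\tilde Z))\ge\frac12$ whenever $Z,\tilde Z\sim\nu$ and $Z,\tilde Z,\Psi$ are independent.*

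This is proved in Section 5.

### 3.3. CFTP

Proposition 3.3 says nothing about exceptional starting states. We deal with them by means of (3.4) and the multigamma coupler of Murdoch and Green [16]. As in Lee *et al.* [13], the residual step of the coupler is implemented with a Bernoulli factory.

A *$p$-coin* is an experiment that succeeds with probability $p$. We use the following case of a theorem of Huber [12]: if $p\le1/3$, then a $2p$-coin can be produced from independent $p$-coins, without knowledge of $p$, using at most 57 of them on average and constant expected additional work.

Consider the chain on $S^V$ that moves from $x$ to $\Psi(Z)$, where $Z\sim\lambda_x$ and $\Psi$ is fresh. It preserves $\pi$, since $\sum_x\pi(x)\lambda_x=\nu$. Fix any configuration $x_0$, and write $\lambda=\lambda_{x_0}$. We realize one step as follows.

1. Generate and store the random numbers defining $\Psi$. Draw $Z\sim\lambda$ and put $y=\Psi(Z)$. Write $b=\lambda(\Psi^{-1}(y))$ and $b_x=\lambda_x(\Psi^{-1}(y))$. These two numbers are not computed.
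2. Toss a $(b/4)$-coin. If it succeeds, the new state is $y$, whatever $x$ is.
3. Otherwise, draw $Z'\sim\lambda_x$ and propose $\Psi(Z')$. If the proposal equals $y$, reject it with probability $b/(4b_x)$. Repeat this step, with the same $\Psi$ and $y$, until a proposal is not rejected. That proposal is the new state.

A $b$-coin or a $b_x$-coin costs one draw from $\lambda$ or $\lambda_x$, and one evaluation of $\Psi$.

Steps 1 and 2 do not involve $x$. The algorithm performs them for the times $-1,-2,\dots$ until the coin in step 2 first succeeds. Starting from the corresponding $y$, it then runs forward to time 0, applying step 3 with the stored pairs $(\Psi,y)$. The final state is the output.

**Lemma 3.4.** *The algorithm terminates a.s., and its output has distribution $\pi$. The expected number of maps generated, of evaluations of these maps, and of draws from the measures $\lambda_x$ is bounded by an absolute constant.*

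**Proof.** Condition on $\Psi$ and $y$. Almost surely $b>0$. By (3.4), the number $u=b/(4b_x)$ is at most $1/2$. Each trial in step 3 is rejected with probability $b/4$, so that step produces the distribution

$$\frac{\lambda_x\circ\Psi^{-1}-(b/4)\delta_y}{1-b/4}.$$

Together with step 2 this gives $\lambda_x\circ\Psi^{-1}$, as required.

To obtain a $u$-coin, repeatedly choose with equal probabilities between a $(b/4)$-coin and a $b_x$-coin, and toss the chosen coin, until there is a success. This takes at most $2/b_x$ tosses on average. The success comes from the first kind of coin with probability $p=u/(1+u)\le1/3$. Now

$$u=\frac p{1-p}=\sum_{j\ge1}2^{-j}(2p)^j.$$

So we may pick $j$ with probability $2^{-j}$, and ask that $j$ independent $2p$-coins all succeed. The expected number of tosses is $O(1/b_x)$. A trial needs the $u$-coin only with probability $b_x$, and the mean number of trials is at most $4/3$. By Wald's identity, step 3 uses $O(1)$ draws and evaluations on average, uniformly in $x$, $\Psi$ and $y$.

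By (3.4) and Proposition 3.3, the unconditional probability of success in step 2 is

$$\tfrac14\mathbb E\,b\;\ge\;\tfrac14\cdot\big(\tfrac23\big)^2\cdot\tfrac12=\tfrac1{18}.$$

The algorithm therefore goes back at most 18 steps on average.

Finally, start a copy of the chain with distribution $\pi$ at time $-t$, and drive it by the same random numbers. At time 0 it has distribution $\pi$. It agrees with the output unless step 2 fails $t$ times in a row. Let $t\to\infty$. ∎

### 3.4. Running time

**Proof of Theorem 2.2.** We store $\xi_a=Bz_a$ instead of $z_a$. Then $\theta=\sum_a\xi_a$, and (3.6) reads

$$\xi_a'=(1-\epsilon_a)\xi_a+\frac{\epsilon_a}{k}J_+Y(\theta,U)+B\zeta_a .$$

The vector $(B\zeta_a)_a$ has covariance $\frac1k\Sigma_0\otimes J_++\frac4{k^2}\epsilon\epsilon^{\sf T}\otimes J_+J_-$. If $g_\pm\sim\mathcal N(0,J_\pm)$ are independent, then $(J_-g_++J_+g_-)/\sqrt{4K}$ has covariance $J_+J_-$. Also, given $X=x$, the $\xi_a$ are independent with law $\mathcal N(J_+x/k,J_+/k)$.

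A step of either chain of Section 3.1 thus takes $O(N+|E|)$ operations and $O(1)$ samples from $\mathcal N(0,J_\pm)$. By Lemma 3.4 and Propositions 3.1 and 3.3, the expected number of steps is $O(\log N)$. It remains to generate the Gaussian vectors.

In case (c) we compute Cholesky factors of $J_\pm$ once. In case (b), write $e_i$ for the standard basis vectors. Then $J_\pm$ is the sum of a nonnegative diagonal matrix and the matrices

$$|J_{ij}|\,\big(e_i\pm\mathrm{sgn}(J_{ij})e_j\big)\big(e_i\pm\mathrm{sgn}(J_{ij})e_j\big)^{\sf T},\qquad i<j.$$

One normal number for each diagonal entry and each nonzero term gives a sample in time $O(N+|E|)$.

In case (a), let $\Sigma=J_\pm/(3K)$ and $Q=I-\Sigma$, so that $0\preceq Q\preceq\frac23I$. All Taylor coefficients of $\sqrt{1-t}$ after the first are negative, and they sum to $-1$. Hence a Taylor polynomial $p$ of degree $O(\log n)$ satisfies

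$$\sqrt{1-t}\le p(t)\le\min\{1,(1+1/n)\sqrt{1-t}\}\qquad\text{on }[0,\tfrac23].$$

Propose $w=p(Q)g$ with $g$ standard normal, and accept it with probability

$$\exp\big(-\tfrac12(\langle w,\Sigma^{-1}w\rangle-|g|^2)\big)\le1.$$

An accepted $w$ has law exactly $\mathcal N(0,\Sigma)$. The overall acceptance probability is $\det(\Sigma^{1/2}p(Q)^{-1})\ge1/e$.

To carry out the test, draw a standard exponential number $\tau$ and compare $|g|^2+2\tau$ with $\sum_{i\ge0}\langle w,Q^iw\rangle$. After $j$ terms, the remainder of the series lies between 0 and $3(2/3)^j|w|^2$. The comparison is then still undecided with probability at most $2n(2/3)^j$. One sample therefore costs $O(\log N)$ multiplications by $J$ on average, which proves (a). ∎

## 4. Convergence of a single chain

The next lemma is a hypercontractive form of a known argument. It uses Eldan's stochastic localization [5], in the way that Chen and Eldan [4] use it to conserve entropy; see also Bauerschmidt and Dagallier [3]. Put $p=2+1/(e^L-1)$.

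**Lemma 4.1.** *Let $X\sim\pi_{s,h}$, and let $W_t-tAX$, $0\le t\le s$, be a standard Brownian motion independent of $X$. For every function $f$ on $S^V$,*

$$\|\mathbb E[f(X)\mid W]\|_p\le\|f(X)\|_2,\qquad \mathbb E\,\mathrm{Var}(f(X)\mid W)\ge e^{-L}\,\mathrm{Var}f(X). \tag{4.1}$$

*For every square integrable function $g$ of the path $W$,*

$$\mathbb E\,\mathrm{Var}(g\mid X)\ge e^{-L}\,\mathrm{Var}\,g. \tag{4.2}$$

**Proof.** Given the path up to time $t$, the law of $X$ is $\pi_{s-t,h+AW_t}$. Write $\mathbb E_t$ and $\mathrm{Cov}_t$ for its mean and covariance. The filtering equation is

$$d\,\mathbb E_tf=\langle\mathrm{Cov}_t(f,AX),d\widetilde W_t\rangle,$$

where $\widetilde W_t=W_t-\int_0^t\mathbb E_{t'}[AX]\,dt'$ is a Brownian motion.

For the first inequality we may assume $f>0$. Let $\alpha=\alpha(t)=p-(p-2)e^{Lt}$. This function decreases from 2 to 1 on $[0,1]$, and $\alpha'=-L(p-\alpha)$.

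Tilt the conditional law at time $t$ by $f^\alpha/\mathbb E_tf^\alpha$. Let $D_t$ be the relative entropy of the tilted law with respect to the untilted one, and let $b_t$ be the resulting change in the mean of $AX$. Since (3.1) holds in every field,

$$\log\mathbb E_t\,e^{\langle u,AX-\mathbb E_tAX\rangle}\le L|u|^2/2\qquad\text{for all }u.$$

The variational formula for relative entropy then gives $|b_t|^2\le2LD_t$.

By Itô's formula, the bounded process $\Xi_t=(\mathbb E_tf^\alpha)^{p/\alpha}$ has drift

$$\Xi_t\,\frac p{\alpha^2}\Big(\alpha'D_t+\frac{p-\alpha}2|b_t|^2\Big)\le0.$$

As $\alpha(s)\ge1$, we get $\mathbb E(\mathbb E_sf)^p\le\mathbb E\,\Xi_s\le\Xi_0=\|f\|_2^p$.

Apply this to $1+\delta f$, where $f$ has mean zero, and let $\delta\to0$. The result is

$$\mathrm{Var}\,\mathbb E[f\mid W]\le\frac{\mathrm{Var}f}{p-1}=(1-e^{-L})\mathrm{Var}f,$$

which is the second inequality in (4.1). On functions of mean zero, the operator $\mathbb E[\,\cdot\mid X]$ is the adjoint of $\mathbb E[\,\cdot\mid W]$ and so has the same norm. This gives (4.2). ∎

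Given $W$, the spins are independent. Hence (4.1) and the Efron–Stein inequality imply (2.1) for every $\pi_{s,h}$, with constant $e^L$. This is the converse mentioned in Section 2.

For $s=1$ and $h=0$, we may realize $Z_a$ as $\sqrt k\,(W_{a/k}-W_{(a-1)/k})$. More generally, by (3.3), we may apply the lemma conditionally on $\mathcal F_a$ with $s=1-a/k$. Thus, for every $g\in L^2(\nu)$ and $0\le a<k$,

$$\mathbb E\,\mathrm{Var}(g(Z)\mid X,\mathcal F_a)\ \ge\ e^{-L}\,\mathbb E\,\mathrm{Var}(g(Z)\mid\mathcal F_a). \tag{4.3}$$

**Proof of Proposition 3.1.** By (4.1) and Jensen's inequality, $\|Rf\|_p\le\|f\|_2$. Let $\vartheta=p/(2p-2)<1$. If $f$ is a probability density with respect to $\pi$, Hölder's inequality gives

$$\|Rf\|_2\le\|Rf\|_1^{1-\vartheta}\|Rf\|_p^\vartheta\le\|f\|_2^\vartheta .$$

Let $f^x_t=R^t(x,\cdot)/\pi$, so that $f^x_{t+1}=Rf^x_t$. One step of $R$ from $x$ passes through $W_1\sim\mathcal N(Ax,I)$. The $\chi^2$-divergence is convex and decreases under Markov kernels, so

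$$\|f_1^x\|_2^2\le\max_{x'}\Big(1+\chi^2\big(\mathcal N(Ax,I)\,\|\,\mathcal N(Ax',I)\big)\Big)=\max_{x'}e^{|A(x-x')|^2}\le e^{12KN}.$$

Hence $\log\|f^x_t\|_2^2\le12KN\vartheta^{t-1}$. Choose $t=O(\log N)$ so that this bound is at most $\log\frac43$. By reversibility,

$$\Big|\frac{R^{2t}(x,y)}{\pi(y)}-1\Big|=\big|\langle f^x_t-1,f^y_t-1\rangle_\pi\big|\le\frac13 .$$

Take $T_0=2t$. ∎

## 5. Convergence of coupled chains

We shall show that the Jacobian of $\Phi$, at a starting point drawn from $\nu$, is exponentially small in mean square. For a random vector or matrix $u$, write $\|u\|^2=\mathbb E|u|^2$.

### 5.1. A substitute for convexity

Let $H_a=\mathrm{Cov}(AX\mid\mathcal F_a)$. By (3.1) and (3.3), $0\preceq H_a\preceq LI$. For $u=(u_1,\dots,u_k)\in\mathbb R^{kn}$, put $\bar u=k^{-1/2}\sum_au_a$, and note that $|\bar u|\le|u|$. Define the symmetric matrix $\mathcal H=\mathcal H(Z)$ by

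$$\langle u,\mathcal Hu\rangle=|u|^2-\langle\bar u,H_k\bar u\rangle .$$

This is the Hessian of the negative log-density of $\nu$, and it may have negative eigenvalues. The next lemma shows that it is nevertheless positive on average in directions that do not look ahead. The last step of the proof is a discrete version of a Grönwall estimate used by Mikulincer and Shenfeld [15] to construct Lipschitz transport maps.

**Lemma 5.1.** *If $u$ is square integrable and each $u_a$ is $\mathcal F_{a-1}$-measurable, then $\mathbb E\langle u,\mathcal Hu\rangle\ge\kappa\|u\|^2$.*

**Proof.** Define

$$m_a=\mathbb E[AX\mid\mathcal F_a],\qquad \bar H_a=\mathbb E[H_a\mid\mathcal F_{a-1}],\qquad w_a=k^{-1/2}\sum_{b\le a}u_b .$$

Fix $a$ and condition on $\mathcal F_{a-1}$. This fixes $u_a$, $w_{a-1}$ and $w_a$. The law of $Z_a$ is a finite mixture of Gaussians, and the gradient of its negative log-density is $\sigma=Z_a-m_a/\sqrt k$. The Jacobian of $m_a$ with respect to $Z_a$ is $H_a/\sqrt k$. Integration by parts shows that $\sigma$ has mean zero and that

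$$\mathrm{Cov}(\sigma)=I-\bar H_a/k,\qquad \mathrm{Cov}(m_a,\sigma)=\bar H_a/\sqrt k .$$

The law of total covariance gives $\mathrm{Cov}(m_a)=H_{a-1}-\bar H_a$.

Consider $g=\langle u_a,\sigma\rangle-\langle w_{a-1},m_a\rangle$. The three covariance formulas yield

$$\mathrm{Var}\,g=|u_a|^2-\langle w_a,\bar H_aw_a\rangle+\langle w_{a-1},H_{a-1}w_{a-1}\rangle$$

and

$$\mathrm{Cov}(g,\sigma)=u_a-\bar H_aw_a/\sqrt k=:e_a.$$

Since $\mathrm{Cov}(\sigma)\preceq I$, the Cauchy–Schwarz inequality gives $\mathrm{Var}\,g\ge|e_a|^2$.

Now take expectations and sum over $a$. As $w_a$ is $\mathcal F_{a-1}$-measurable, we have $\mathbb E\langle w_a,\bar H_aw_a\rangle=\mathbb E\langle w_a,H_aw_a\rangle$, and the sum telescopes. With $w_0=0$, $w_k=\bar u$ and $e=(e_1,\dots,e_k)$, we obtain

$$\mathbb E\langle u,\mathcal Hu\rangle\ge\|e\|^2 .$$

It remains to bound $u$ in terms of $e$. The definition of $e_a$ says that

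$$(I-\bar H_a/k)\,w_a=w_{a-1}+e_a/\sqrt k.$$

Since $k\ge2L$, it follows that

$$|w_a|\le(1-L/k)^{-k}\,k^{-1/2}\sum_b|e_b|\le4^L|e| .$$

Therefore $|u|\le|e|+L\max_a|w_a|\le(1+L4^L)|e|=\kappa^{-1/2}|e|$. ∎

It is essential that $\kappa$ does not deteriorate as $k$ grows. This lets us absorb the dependence of $u_a$ on $Z_a$ itself.

**Lemma 5.2.** *For every square integrable function $u$ of $Z$ with values in $\mathbb R^{kn}$,*

$$\mathbb E\langle u,\mathcal Hu\rangle\ \ge\ \frac\kappa2\|u\|^2-C_1\sum_{a<k}\big\|u_a-\mathbb E[u_a\mid\mathcal F_a]\big\|^2 .$$

**Proof.** Write $u=u^-+u^0+u^+$, where

$$u_a^-=\mathbb E[u_a\mid\mathcal F_{a-1}],\qquad u_a^+=u_a-\mathbb E[u_a\mid\mathcal F_a].$$

The three parts are orthogonal in $L^2$, and $u_k^+=0$. The vectors $u^0_1,\dots,u^0_k$ are martingale differences, so $\|\overline{u^0}\|^2=\|u^0\|^2/k$. Using $0\preceq H_k\preceq LI$, and then Lemma 5.1, we get

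$$\begin{aligned}\mathbb E\langle\bar u,H_k\bar u\rangle&\le\Big(1+\frac\kappa2\Big)\mathbb E\langle\overline{u^-},H_k\overline{u^-}\rangle+\Big(1+\frac2\kappa\Big)L\,\|\overline{u^0}+\overline{u^+}\|^2\\&\le\Big(1-\frac\kappa2\Big)\|u^-\|^2+C_1\Big(\frac{\|u^0\|^2}k+\|u^+\|^2\Big).\end{aligned}$$

Subtract this from $\|u\|^2$, and recall that $C_1/k\le1/2$. ∎

### 5.2. The fast pieces are forgotten

The error term in Lemma 5.2 measures how much $u_a$ depends on the pieces faster than $Z_a$. One step of the chain destroys such dependence at the faster rate.

**Lemma 5.3.** *Let $Z\sim\nu$, and let $Z'$ be the result of one step of (3.5). For $g\in L^2(\nu)$ and $1\le a<k$,*

$$\mathbb E\,\mathrm{Var}(g(Z)\mid Z')\ \ge\ e^{-L}\epsilon_{a+1}\,\mathbb E\,\mathrm{Var}(g(Z)\mid\mathcal F_a).$$

**Proof.** Let $X$ be the configuration drawn in the step. Condition on $X$ and $\mathcal F_a$. For $b>a$, the vectors $Z_b-BX$ and $Z_b'-BX$ are standard normal. Corresponding coordinates have correlation $1-\epsilon_b\le1-\epsilon_{a+1}$, and different pairs of coordinates are independent. The vectors $Z'_1,\dots,Z'_a$ are independent of all of these.

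By expansion in Hermite polynomials, conditioning further on $Z'$ removes at most a fraction $(1-\epsilon_{a+1})^2$ of the variance of $g(Z)$. Hence

$$\mathbb E\,\mathrm{Var}(g\mid Z')\ge\mathbb E\,\mathrm{Var}(g\mid Z',X,\mathcal F_a)\ge\epsilon_{a+1}\,\mathbb E\,\mathrm{Var}(g\mid X,\mathcal F_a).$$

Now apply (4.3). ∎

The lemma concerns only the joint law of $(Z,Z')$. It therefore holds also when $Z'=\phi(Z,U,\zeta)$.

### 5.3. Contraction

Let $Z\sim\nu$ and $Z'=\phi(Z,U,\zeta)$. The vector $\theta(Z)$ has a density and is independent of $U$. By the theorems of Rademacher and Fubini, the Jacobian $\partial Y$ of $Y(\cdot,U)$ at $\theta(Z)$ exists a.s. Differentiating the identity $\mathbb E\,Y(\theta,U)=\mathbb E_{\pi_{0,\theta}}X$ by dominated convergence gives $\mathbb E[\partial Y\mid Z]=\mathrm{Cov}(X\mid Z)$.

Let $\Delta=\mathrm{diag}(\epsilon_a)\otimes I$. By (3.6), the Jacobian of $\phi$ at $Z$ is $I-\Delta\widehat{\mathcal H}$, where

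$$\widehat{\mathcal H}=I-\tfrac1k\mathbf 1\mathbf 1^{\sf T}\otimes A(\partial Y)A,\qquad \mathbb E[\widehat{\mathcal H}\mid Z]=\mathcal H,\qquad\|\widehat{\mathcal H}\|_{\rm op}\le C_2 .$$

We work with the conjugated matrix

$$D=\Delta^{-1/2}(I-\Delta\widehat{\mathcal H})\Delta^{1/2}=I-\Lambda,\qquad \Lambda=\Delta^{1/2}\widehat{\mathcal H}\Delta^{1/2}.$$

Note that $\|\Lambda\|_{\rm op}\le C_2\epsilon_k\le1$. The matrix $D$ need not be a contraction. What contracts is a conditional second moment.

**Lemma 5.4.** *Let $\Gamma$ be a square integrable function of $Z$ whose values are symmetric $kn\times kn$ matrices. Let $\Gamma'=\mathbb E[D\Gamma D^{\sf T}\mid Z']$. Then*

$$\|\Gamma'\|^2\le(1-\kappa\epsilon_1)\|\Gamma\|^2 .$$

**Proof.** Write $D\Gamma D^{\sf T}=\Gamma-\Omega$, where $\Omega=\Lambda\Gamma+\Gamma\Lambda^{\sf T}-\Lambda\Gamma\Lambda^{\sf T}$. Then $\|\Omega\|\le3C_2\epsilon_k\|\Gamma\|$.

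Let $\Pi$ be the orthogonal projection that subtracts from a random matrix its conditional expectation given $Z'$. Put $\mathcal V=\|\Pi\Gamma\|^2$. Since $\|\Pi(\Gamma-\Omega)\|^2\ge\frac12\mathcal V-\|\Omega\|^2$, we have

$$\begin{aligned}\|\Gamma'\|^2&=\|\Gamma-\Omega\|^2-\|\Pi(\Gamma-\Omega)\|^2\\&\le\|\Gamma\|^2-2\,\mathbb E\,\mathrm{tr}(\Gamma\Omega)+2\|\Omega\|^2-\tfrac12\mathcal V\\&\le(1+20C_2^2\epsilon_k^2)\|\Gamma\|^2-4\,\mathbb E\,\mathrm{tr}(\Gamma\Lambda\Gamma)-\tfrac12\mathcal V.\end{aligned}\tag{5.1}$$

As $\Gamma$ is a function of $Z$, we may replace $\Lambda$ by $\Delta^{1/2}\mathcal H\Delta^{1/2}$ in the last expectation. Let $\Gamma_a$ be the $a$-th block of $n$ rows of $\Gamma$. Applying Lemma 5.2 to each column of $\Delta^{1/2}\Gamma$ gives

$$\mathbb E\,\mathrm{tr}(\Gamma\Lambda\Gamma)\ge\frac{\kappa\epsilon_1}2\|\Gamma\|^2-C_1\sum_{a<k}\epsilon_a\big\|\Gamma_a-\mathbb E[\Gamma_a\mid\mathcal F_a]\big\|^2 .$$

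Now $\epsilon_a=\rho\epsilon_{a+1}$. By Lemma 5.3, applied to each entry, the sum over $a$ is at most

$$\rho e^L\sum_a\|\Pi\Gamma_a\|^2=\rho e^L\mathcal V.$$

By (3.2), we have $4C_1\rho e^L=\frac12$ and $20C_2^2\epsilon_k^2=\kappa\epsilon_1$. When we substitute into (5.1), the terms containing $\mathcal V$ cancel and the lemma follows. ∎

**Proof of Proposition 3.3.** Run the chain (3.6) from $Z^0\sim\nu$, obtaining $Z^0,Z^1,\dots$. Let $D_t$ be the conjugated Jacobian of the step from $Z^t$ to $Z^{t+1}$. Put

$$P_t=D_{t-1}\cdots D_0,\qquad \Gamma^t=\mathbb E[P_tP_t^{\sf T}\mid Z^t],\qquad\Gamma^0=I.$$

The random numbers of that step are independent of $(Z^t,P_t)$. Together with $Z^t$, they determine $D_t$ and $Z^{t+1}$. Consequently,

$$\Gamma^{t+1}=\mathbb E[D_t\Gamma^tD_t^{\sf T}\mid Z^{t+1}].$$

Every $Z^t$ has law $\nu$, so Lemma 5.4 applies at each step and gives

$$\mathbb E|P_T|^2=\mathbb E\,\mathrm{tr}\,\Gamma^T\le\sqrt{kn}\,\|\Gamma^T\|\le kn\,(1-\kappa\epsilon_1)^{T/2}.$$

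By the chain rule, the Jacobian of $\Phi$ at $Z^0$ is a.s. equal to $\Delta^{1/2}P_T\Delta^{-1/2}$.

Given $X$, the vector $Z$ is Gaussian with identity covariance. The Gaussian Poincaré inequality and (4.3) with $a=0$ therefore give $\mathrm{Var}_\nu\,g\le e^L\,\mathbb E_\nu|\nabla g|^2$ for Lipschitz $g$. Apply this to each coordinate of each realization of $\Phi$, and then average over $\Phi$. We obtain

$$\mathbb E|\Phi(Z)-\Phi(\tilde Z)|^2\le2e^L\,\frac{\epsilon_k}{\epsilon_1}\,kn\,(1-\kappa\epsilon_1)^{T/2}. \tag{5.2}$$

Finally, the $\pi_{0,\theta}$-probability that $X_v$ lies in a given subset of $S$ is a 1-Lipschitz function of $\theta_v$. So if the same uniform number is used with the fields $\theta_v$ and $\tilde\theta_v$, the resulting spins differ with probability at most $q|\theta_v-\tilde\theta_v|$. Also, $|\theta(z)|\le\sqrt{3K}\,|z|$. Summing over the vertices gives

$$P(\Psi(Z)\ne\Psi(\tilde Z))\le q\sqrt{3KN}\;\mathbb E|\Phi(Z)-\Phi(\tilde Z)| .$$

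By (5.2), this is at most $1/2$ for some $T=O(\log N)$. ∎

The proof of Theorem 2.2 is now complete.

## 6. The Sherrington–Kirkpatrick model

The spectral gap of the SK Gibbs sampler for $\beta<1/2$ in arbitrary fields is due to Wang [19]; see also Guo *et al.* [9]. We need a bound that holds for all $s$ and $h$ simultaneously. For completeness we derive one by the Bochner method used in [19], and we claim no novelty for it.

**Lemma 6.1.** *There are absolute constants $\tau_0>0$ and $C<\infty$ such that the following holds. Let $S=\{-1,1\}$ and $\lambda<1$. Suppose that*

$$\|J\|_{\rm op}\le\lambda,\qquad\max_i\sum_jJ_{ij}^2\le\lambda/2,\qquad\max_{i,j}|J_{ij}|\le\tau\le\tau_0 .$$

*If $\lambda+C\tau<1$, then the susceptibility is at most $(1-\lambda-C\tau)^{-1}$.*

**Proof.** The assumptions pass from $J$ to $sJ$, so it is enough to treat $\pi_{1,h}$ for arbitrary $h$. Let $m_i$ and $v_i=1-m_i^2$ be the conditional mean and variance of $x_i$ given the other spins. For a function $f$, let $a_i$ be half the difference between its values at $x_i=1$ and $x_i=-1$.

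The operator $\mathcal Lf=\sum_i(x_i-m_i)a_i$ is $N$ times the difference between the identity and the Gibbs sampler kernel. It satisfies

$$\langle f,\mathcal Lf\rangle=\sum_i\mathbb E\,v_ia_i^2,\qquad \|\mathcal Lf\|^2=\langle f,\mathcal Lf\rangle+\sum_{i\ne j}\mathbb E\,(x_i-m_i)(x_j-m_j)a_ia_j. \tag{6.1}$$

Fix $i\ne j$, put $t=J_{ij}$, and condition on all other spins. Let $m,m'$ and $v,v'$ be the means and variances of $x_i,x_j$. Put $\xi=x_i-m$ and $\eta=x_j-m'$. All constants in the $O$-terms below are absolute.

The law of the pair has density $1+u\xi\eta$ with respect to the product of its marginals, for some number $u$. This density is $e^{O(t)}$, and $|\xi\eta|\ge1$ at one of the four points. Hence $u=O(t)$. Computing the odds ratio gives

$$4t=\sum_{x_i,x_j}x_ix_j\log(1+u\xi\eta)=4u-8mm'u^2+O(u^3),$$

so $u=t+2mm't^2+O(t^3)$. Furthermore,

$$m_i=m+uv\eta,\qquad v_i=v\big(1-2mu\eta+O(t^2)\big),$$

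and symmetrically for $j$. Write $Q=(x_i-m_i)(x_j-m_j)=(\xi-uv\eta)(x_j-m_j)$. Averaging first over $x_j$, we find

$$\mathbb EQ=-uv\,\mathbb Ev_j,\qquad \mathbb EQ\xi=-uv\,\mathbb E\xi v_j,\qquad\mathbb EQ\xi\eta=\mathbb E\xi^2v_j+2m'uv\,\mathbb E\xi v_j .$$

Let $\Theta=Q+tv_iv_j+2t^2m_im_jv_iv_j$. Since $\mathbb E\xi=\mathbb E\eta=0$, the preceding formulas give

$$\mathbb E\Theta=O(t^3)vv',\qquad\mathbb E\Theta\xi,\ \mathbb E\Theta\eta=O(t^2)vv',\qquad\mathbb E\Theta\xi\eta=(1+O(t))vv'.$$

We may write $a_i=\alpha+c\eta$ and $a_j=\alpha'+c\xi$, with the same constant $c$. For small $\tau_0$, minimizing over $c$ yields

$$\mathbb E\,\Theta a_ia_j\ge-O(|t|^3)\,vv'(\alpha^2+\alpha'^2)\ge-O(|t|^3)\,\mathbb E(v_ia_i^2+v_ja_j^2).$$

The last step uses $\alpha=\mathbb Ea_i$ and $v_i\ge v/2$, and likewise for $j$.

Now remove the conditioning and sum over the pairs. The first two assumptions give, for every configuration,

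$$\sum_{i\ne j}(J_{ij}+2J_{ij}^2m_im_j)\,v_iv_ja_ia_j\le\lambda\sum_i(1+m_i^2)v_i^2a_i^2\le\lambda\sum_iv_ia_i^2 .$$

Also, $\sum_j|J_{ij}|^3\le\tau$. Hence (6.1) implies $\|\mathcal Lf\|^2\ge(1-\lambda-C\tau)\langle f,\mathcal Lf\rangle$. Every nonzero eigenvalue of $\mathcal L$ is therefore at least $1-\lambda-C\tau$. The kernel of $\mathcal L$ consists of the constants, so (2.1) holds with $M=(1-\lambda-C\tau)^{-1}$. ∎

**Proof of Corollary 2.3.** Fix $\lambda\in(2\beta,1)$. In probability, $\|J\|_{\rm op}\to2\beta$, $\max_i\sum_jJ_{ij}^2\to\beta^2<\lambda/2$, and $\max_{i,j}|J_{ij}|\to0$. With probability tending to 1, Lemma 6.1 thus gives susceptibility at most $2/(1-\lambda)$. The event in question does not involve the external field. Apply Theorem 2.2(a) with $K=1$. ∎

## 7. Concluding remarks

For pair interactions of bounded operator norm, Theorem 2.2 gives a general rule for building a coupling. It turns an $O(N)$ bound on the relaxation time, valid in all fields and at all higher temperatures, into an exact sampler with near-linear running time. Three limitations should be kept in mind.

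First, the algorithm has to be given a valid bound $M$, because its exactness depends on (3.4). In this respect it differs from the algorithms of [10] and [18], which are unbiased without any prior knowledge of the mixing time.

Second, the constants in (3.2) are doubly exponential in $KM$. The theorem concerns the order of growth in $N$, and these parameter values are not meant for practical use. It would be interesting to know whether a few pieces, with a moderate separation of speeds, already suppress damage spreading in simulations.

Third, the method needs pair interactions of finite strength and control of all external fields. It does not cover random $q$-colourings, the hard-core model or the Widom–Rowlinson model. Nor have we treated the SK model throughout its high temperature phase $\beta<1$. A natural next step would be to replace Definition 2.1 by a bound for those fields that typically arise in (3.3).
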